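# Pebbles That Stay Put: Mapping Directed Graphs with Write-Once Marks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bender, Fernández, Ron, Sahai and Vadhan showed that a robot with one pebble and a bound on the number of vertices can map an unlabeled strongly connected directed graph in polynomially many moves. The main difficulty in their algorithm is getting the pebble back. We ask what the robot can do if pebbles are plentiful but can *never be picked up*, and each vertex has room for only a few.

We prove the following. (1) Given a bound on the number of vertices, a deterministic robot can map the graph in polynomially many moves while leaving at most one white and one black pebble on each vertex. Without the bound, a third color suffices. (2) If each vertex holds at most one pebble, then mapping all $n$-vertex graphs of outdegree at most $n$ in polynomially many moves requires $\Omega(n)$ colors, even for a randomized robot that knows $n$. Thus, given a size bound, two write-once bits per vertex are necessary and sufficient. (3) Given a size bound, one pebble per vertex in three colors does allow a randomized robot to traverse every edge and count the vertices in polynomially many moves.

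## 1 Introduction

A robot that explores an environment in which all places look alike must leave marks. In an undirected graph, where it can retrace its steps, one permanent mark is enough to draw a map [6]. In a directed graph the robot cannot step back, and the efficient mapping algorithms rely on marks that move. Bender and Slonim [4] use a second robot. Bender, Fernández, Ron, Sahai and Vadhan [3] use a pebble, and their algorithm is organized around never losing it.

This paper asks whether retrieving the pebble is necessary at all. We give the robot an unlimited supply of pebbles, each of which stays forever where it is dropped. If a vertex can hold enough of them, the robot can write a distinct name on every vertex, using $\lceil\log_2(n+1)\rceil$ bits. We know of no better bound for permanent marks in directed graphs. We show that a constant number of bits suffices, and we determine the constant when the robot has a bound on the size of the graph.

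**The problem.** The environment is a strongly connected directed graph $G$ with $n$ unlabeled vertices. Each vertex has $d$ outgoing edges, labeled $1,\dots,d$. The robot knows $d$, has unlimited memory, and sees only the pebbles at its current vertex. It must output a graph isomorphic to $G$. If there are $b$ colors and each vertex may hold one pebble of each color, we say that the robot has *$b$ write-once bits per vertex*. Our results are as follows.

- Given an upper bound $\hat n\ge n$, a deterministic robot with two write-once bits per vertex maps $G$ in $\hat n\cdot\mathrm{poly}(n,d)$ moves (Theorem 1). With three bits it needs no bound and makes $\mathrm{poly}(n,d)$ moves (Theorem 2).
- With $c$ colors but at most one pebble per vertex, mapping takes $n^{\Omega(\sqrt{n/c})}$ moves once $n/c$ exceeds a suitable constant. This holds for randomized robots that know $n$, on graphs whose outdegree grows with $n$. A deterministic robot with one bit per vertex needs $2^{\Omega(n)}$ moves already at outdegree 3 (Theorem 4).
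- With three colors and at most one pebble per vertex, a randomized robot that is given $\hat n$ traverses every edge and determines $n$ in polynomially many moves (Theorem 3).

The last two results separate exploring from mapping. With one pebble per vertex, three colors suffice to see the whole graph, but drawing it takes nearly as many colors as naming every vertex. Allowing a second pebble reduces the number of colors needed for mapping from $\Theta(n)$ to two.

As in [3], time means the number of moves. Our algorithms use certain polynomial-length sequences that do not depend on $G$ and whose existence we prove by counting. All computation other than finding these sequences is polynomial, and random sequences may be substituted at the price of a small failure probability.

**Intuition.** A permanent pebble is most informative at the moment it is dropped. If the robot walks the same closed walk before and after the drop, the positions whose appearance changed are exactly the occurrences of one vertex. Later, that vertex looks like every other marked vertex. So the robot can run only a constant number of identity tests on each vertex.

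It would be best to save these tests until the robot knows a closed walk through every edge. But parts of $G$ may lie behind a *combination lock*, a passage that opens only to one long sequence of labels, and the robot must spend marks to open it. Behind the lock it may find edges leading back to vertices whose tests are used up. Our lower bound forces exactly this situation.

**Beacons and flags.** For the upper bound we make a few vertices, called *beacons*, recognizable by name. There may be linearly many beacons, and the region in which a new one must be built may be too small to hold a binary name. So a name is a *time*. The robot keeps one word $\Omega$, and the name of a beacon is the number of letters of $\Omega$ that lead from it to the first *flag*, a specially marked vertex.

To obtain an unused name, the robot needs a flag that the present $\Omega$ does not reach from the new beacon. It then extends $\Omega$ to reach that flag. A suitable vertex exists because the vertices on an $\Omega$-walk cannot be closed under outgoing edges unless they form all of $G$. The main work is to put such a vertex on a known closed walk before any pebble is spent. Named beacons then let the robot find a closed walk through every edge, while every other vertex still has one test left.

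**Related work.** Our model of the environment is that of [3, 4]. We borrow two tools from [3]: repeating a word in order to enter a closed walk, and compressing a closed walk into a map. Their algorithm may drop and retrieve its pebble at one vertex polynomially many times, so it does not yield a constant bound on permanent marks. When $n$ is unknown, they show that $\Theta(\log\log n)$ movable pebbles are needed in total. This does not conflict with Theorem 2, which limits the number of pebbles per vertex.

For undirected graphs, Dudek et al. [7] map with a movable marker. Immovable markers are studied by Chalopin, Das and Kosowski [6], by Wang, Jenkin and Dymond [13], and by Köse, Weinstein and LaValle [9]. In these settings the robot can backtrack. Fraigniaud and Ilcinkas [8] explore directed graphs with a constant-memory agent and $O(\log d)$ rewritable bits per vertex.

Böckenhauer, Frei, Unger and Wehner [5] prove a contrast similar in spirit to ours. A memoryless agent that sees the colors of its neighbors needs $n-1$ permanent colors to explore undirected graphs, while seven suffice if it may recolor. Their lower bound rests on the absence of memory, whereas ours allows unlimited memory and concerns time. Angluin et al. [2] learn automata whose states are labeled by a teacher or at random, using queries that begin at the start state.

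Our word $\Omega$ is a distinguishing sequence for the beacons, in the sense of automata testing [10]. Growing such a word during exploration recalls the homing sequences of Rivest and Schapire [12] and the orienting procedures of [3]. Lemma 1 uses the counting method that Aleliunas et al. [1] applied to universal traversal sequences. Combination locks go back to Moore [11].

## 2 Preliminaries

Let $G=(V,E)$, let $[q]=\{1,\dots,q\}$, and let $\Sigma=[d]$. Loops and parallel edges are allowed. For a word $w\in\Sigma^*$, we write $v\cdot w$ for the vertex reached by following $w$ from $v$. Isomorphisms preserve edge labels. The robot *learns* $G$ if it halts with an isomorphic copy of $G$. Our mapping algorithms also report the robot's position in that copy.

A vertex with no pebble is *clean*, and any other vertex is *marked*. Initially all vertices are clean. A nonempty subgraph is *complete* if it contains all $d$ edges out of each of its vertices. By strong connectivity, the only complete subgraph is $G$.

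We will need to apply each of $q$ operations at one and the same vertex, without knowing how to return to it. The following lemma gives a schedule for doing so.

Fix $i_1,\dots,i_M\in[q]$. A sequence $p_0,\dots,p_M$ is *consistent* if $p_{a-1}=p_{b-1}$ and $i_a=i_b$ together imply $p_a=p_b$. A value $p$ is *full* if for every $i\in[q]$ there is an $a$ with $p_{a-1}=p$ and $i_a=i$. Put
$$M_0=M_0(s,q)=\lceil q(sq+1)\ln(s+1)\rceil .$$

**Lemma 1** *For all $s,q\ge1$ and $M\ge M_0$ there is a sequence $i_1,\dots,i_M\in[q]$ with the following property. In every consistent sequence $p_0,\dots,p_M$ with at most $s$ distinct values, fewer than $M_0$ of the terms $p_0,\dots,p_{M-1}$ fail to be full.*

**Proof:** A *machine* is a partial function $\delta:[s]\times[q]\to[s]$ together with a start state. There are at most $s(s+1)^{sq}$ machines. Call a state $p$ *deficient* if $\delta(p,i)$ is undefined for some $i$.

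Run a fixed machine on a uniformly random sequence, stopping at the first undefined transition. Given the past, each step from a deficient state stops the run with probability at least $1/q$. The probability that the machine completes $M_0$ such steps is therefore at most
$$(1-1/q)^{M_0}\le (s+1)^{-(sq+1)}.$$
By the union bound, there is a sequence on which no machine does so.

Now take a consistent sequence with at most $s$ values. The transitions it uses define a machine that completes all $M$ steps, and every value that is not full is a deficient state of this machine. ∎

Let $U(s,q)$ denote such a sequence with $M=M_0$. It guarantees at least one full value, which is all that Section 3 needs. The same proof shows that a random sequence of length $M_0+\lceil q\ln(1/\varepsilon)\rceil$ gives this guarantee with probability at least $1-\varepsilon$.

## 3 Learning with Two Bits per Vertex

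In this section each vertex may hold one white and one black pebble. A marked vertex is *plain* if it holds only a white pebble, a *flag* if it holds only a black one, and a *beacon* if it holds both.

We assume that the robot always knows a number $N$ that is at least the number of distinct vertices it has visited so far. Until Section 3.6 we take $N=\hat n$.

Section 3.1 adapts path compression to permanent pebbles. Sections 3.2 and 3.3 show how to recognize and build beacons, and Section 3.4 shows how a lost robot reaches one. Section 3.5 assembles the algorithm.

### 3.1 Compressing a Closed Walk

Suppose the robot stands at the start of a closed walk $C$ whose word it knows. A vertex may occur at many positions of $C$. To *tag* a position with a color that is not yet present there, the robot makes three laps. In the first it records the pebbles seen at every position. In the second it drops a pebble of that color at the chosen position. In the third it records the pebbles again.

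The two records differ exactly at the occurrences of the tagged vertex. Once the robot knows the occurrences of every vertex on $C$, it has an exact map of the subgraph $H$ formed by the vertices and edges of $C$. This subgraph is strongly connected.

### 3.2 Recognizing Beacons

Let $b_1,\dots,b_m$ be the beacons in order of creation. The robot stores a word $\Omega$, integers $0<\ell_1<\dots<\ell_m=|\Omega|$, and words $r_1,\dots,r_m$. Initially $m=0$ and $\Omega$ is empty. The following two invariants hold except while a beacon is being built and during the final tagging in Section 3.5.

**Invariant 1 (names):** *For every $j\le m$, the walk from $b_j$ along the first $\ell_j$ letters of $\Omega$ ends at a flag $z_j$, and every earlier vertex on this walk is plain or a beacon. Moreover, $z_j\cdot r_j=b_j$.*

At a beacon, the robot can therefore run the procedure **identify**. It follows $\Omega$ until it sees a flag, reads off $j$ from the number $\ell_j$ of steps taken, and follows $r_j$. It is then back at the same beacon and knows its index.

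The robot also keeps a *record* for each marked vertex $v$. The record consists of an index $h(v)$, an *access word* $a(v)$, and a *return word* $\beta(v)$.

**Invariant 2 (records):** *Each marked vertex $v$ has exactly one record. It satisfies $b_{h(v)}\cdot a(v)=v$, and $v\cdot\beta(v)$ is a beacon. Also, $h(b_j)=j$ for every $j$.*

When the robot comes upon a marked vertex, it does not in general know which record belongs to it.

### 3.3 Building a Beacon

Let $T$ be the set of prefixes of $\Omega$, including the empty word, and let $s=|T|=|\Omega|+1$. Let $Q_1,\dots,Q_q$ list the words
$$t\,t'\sigma\qquad(t,t'\in T,\ \sigma\in\Sigma),$$
with repetitions, so that $q=s^2d$. Writing $U(s,q)=(i_1,\dots,i_M)$, define
$$W=\Omega\,Q_{i_1}Q_{i_2}\cdots Q_{i_M}.$$
The word $W$ is recomputed whenever $\Omega$ changes.

The procedure **build** is called at a vertex $y$ such that $y\cdot W^p=y$ for some $p$ with $1\le p\le N$, and this entire closed walk is clean.

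> **build**
>
> 1. Drop a black pebble on $y$. Repeat $W$ until a repetition ends at the pebble. Let $C$ be the closed walk just followed, and let $H$ be its subgraph.
> 2. Let $A=\{y\cdot t:t\in T\}$, the set of vertices at the first $|\Omega|+1$ positions of $C$. Go through these positions, tagging each with white if it is still clean.
> 3. If $C$ still has a clean vertex, tag one such vertex $z$ with black. Add a white pebble to $y$ and put $x=y$. Tag the remaining clean vertices of $C$ with white, one at a time.
> 4. Otherwise the vertex set of $H$ is $A$. If $H$ is complete, output it and halt. If not, choose $x\in A$ such that the walk along $\Omega$ from $x$ lies in $H$ and avoids $y$. Add a black pebble to $x$ and put $z=y$.
> 5. Let $e$ be the word of a shortest path in $H$ from $x\cdot\Omega$ to $z$. Increase $m$, replace $\Omega$ by $\Omega e$, and put $b_m=x$, $z_m=z$ and $\ell_m=|\Omega|$. Let $r_m$ be the word of a shortest path in $H$ from $z$ to $x$.
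> 6. For each vertex $v$ of $H$, put $h(v)=m$, and let $a(v)$ and $\beta(v)$ be the words of shortest paths in $H$ from $x$ to $v$ and from $v$ to $x$. Go to $x$.

**Lemma 2** *The procedure* **build** *either outputs $G$ or ends at a new beacon with Invariants 1 and 2 restored. It drops pebbles only on vertices that were clean when it was called, and it makes $O(nN|W|)$ moves. At all times $|\Omega|<n$.*

**Proof:** After the first drop, $y$ is the only marked vertex on the closed walk. So Step 1 does find a closed walk, and it reveals all occurrences of $y$. Every other vertex of $C$ is tagged in Step 2 or Step 3. Thus the robot knows $H$ whenever it needs it.

We next show that the vertex $x$ of Step 4 exists. Consider the vertices
$$p_a=y\cdot\Omega Q_{i_1}\cdots Q_{i_a}\qquad(0\le a\le M).$$
They form a consistent sequence with values in $A$, and $|A|\le s$. By Lemma 1 some value $x$ is full. Hence, for all $t,t'\in T$ and $\sigma\in\Sigma$, the walk along $tt'\sigma$ from $x$ lies in $H$. In particular, so does the walk along $\Omega$.

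Suppose this last walk meets $y$, say $y=x\cdot t$. Then $H$ contains the edge labeled $\sigma$ out of $y\cdot t'$, for every $t'\in T$ and every $\sigma$. These are all the edges out of $A$, so $H$ is complete. Therefore, if $H$ is not complete, $x$ has the required properties.

After either Step 3 or Step 4, $x$ is the only beacon in $H$, $z$ is the only flag, and all other vertices of $H$ are plain. The walk from $x$ along the old $\Omega$ lies in $H$ and avoids $z$. So $e$ is nonempty, and the walk from $x$ along $\Omega e$ meets a flag for the first time at its end. This gives Invariant 1 for the new beacon. The invariant persists for the old beacons, because $\Omega$ was only extended and no previously marked vertex changed. Step 6 gives Invariant 2.

The word $e$ is shorter than the number of vertices of $H$. The subgraphs $H$ from different calls are vertex-disjoint, so $|\Omega|<n$. Finally, the procedure makes $O(n)$ laps of $C$, and $|C|\le N|W|$. ∎

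### 3.4 Reaching a Beacon

The next procedure leads from an arbitrary vertex to a marked one.

> **drift**
>
> Follow $WWW\cdots$ and stop at the first marked vertex, which may be the starting vertex. If before this happens the number of completed repetitions of $W$ reaches $N$, call **build**.

This call to **build** is legitimate. After $r\ge N$ repetitions, two of the $r+1$ vertices at which repetitions began or ended must coincide. The repetitions between them form a clean closed walk, which the robot has been following ever since. So its current vertex $y$ satisfies $y\cdot W^p=y$ along a clean walk, for some $p\le N$.

At a marked vertex, one of the stored return words leads to a beacon, but the others may lead anywhere. Lemma 1 tells the robot in which order to guess. Let $v_1,\dots,v_k$ be the marked vertices.

> **home** (stop as soon as a call to **drift** ends at a beacon)
>
> 1. Call **drift**.
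> 2. For each entry $i$ of $U(k,k)$ in turn, follow $\beta(v_i)$ and call **drift**.

**Lemma 3** *From any vertex,* **home** *either outputs $G$ or ends at a beacon. It calls* **build** *at most once, and it drops no pebbles outside that call.*

**Proof:** If **build** is called, Lemma 2 applies and **home** stops. This covers the case $k=0$.

Otherwise the marks and the word $W$ do not change. Suppose that no drift ends at a beacon, and let $p_0,p_1,\dots$ be the marked vertices at which the drifts end. If $i_a$ is the $a$-th entry of $U(k,k)$, then $p_a$ is the first marked vertex on the walk along $WWW\cdots$ from $p_{a-1}\cdot\beta(v_{i_a})$. So the sequence is consistent, and it has at most $k$ values.

By Lemma 1 some $v_j$ is full. In particular, the robot followed $\beta(v_j)$ from $v_j$. This brought it to a beacon, where the next drift ended at once, a contradiction. ∎

### 3.5 Learning the Graph

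The robot keeps a directed *route graph* $R$ on the indices $1,\dots,m$. An arc $i\to j$ carries a word leading from $b_i$ to $b_j$ in $G$. We write $i\leadsto j$ if $R$ has a path, possibly empty, from $i$ to $j$. The *current index* is that of the beacon where the robot stands.

The following procedure requires that $i$ be reachable in $R$ from the current index.

> **excursion**$(i,w)$
>
> Travel to $b_i$ along a simple path of $R$. Follow $w$ and call **home**. Use **identify** to find the index $j$ of the beacon reached. Add to $R$ an arc $i\to j$ carrying $w$ followed by the word traversed during **home**.

The robot also keeps a set of *checked* pairs $(v,\sigma)$, initially empty. Between excursions it maintains the following invariant.

**Invariant 3 (routes):**

*(a) Every index can reach the current index in $R$.*

*(b) If $v$ is marked and $v\cdot\beta(v)=b_j$, then $j\leadsto h(v)$.*

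*(c) If $(v,\sigma)$ is checked, then $v\cdot\sigma$ is marked and $h(v)\leadsto h(v\cdot\sigma)$.*

An excursion preserves (a), since every old index reaches the old current index, which reaches $i$, which now reaches $j$. Records created by **build** satisfy (b) with $j=h(v)$. Arcs and records are never removed or changed, so each instance of (b) or (c) remains true once it is established.

> **check**$(v,\sigma)$ (write $i=h(v)$ and $u=v\cdot\sigma$; abandon the call after any excursion that builds a beacon)
>
> 1. Run **excursion**$(i,a(v)\sigma)$. Note whether $u$ is clean. Let $\tau$ be the word followed by the first drift, so that $u\cdot\tau$ is marked.
> 2. For every stored return word $\beta$, run **excursion**$(i,a(v)\sigma\tau\beta)$, and note whether $u\cdot\tau\beta$ is a beacon.
> 3. If $u$ is clean, choose a stored $\beta$ for which $u\cdot\tau\beta$ is a beacon. Repeat that excursion, dropping a white pebble on $u$ and creating the record $h(u)=i$, $a(u)=a(v)\sigma$, $\beta(u)=\tau\beta$.
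> 4. Declare $(v,\sigma)$ checked.

**Lemma 4** *If $h(v)$ is reachable from the current index, then* **check**$(v,\sigma)$ *preserves Invariants 1–3, and it either builds a beacon or checks $(v,\sigma)$.*

**Proof:** By (a), every index present at the start can reach $i$. So all the excursions are possible as long as no beacon is built. If the call is abandoned, it has performed only excursions, and these preserve the invariants.

Suppose it is not abandoned. If $u$ was marked, then $\tau$ is empty, and Step 2 tries $\beta(u)$. This creates an arc $i\to j$, where $b_j=u\cdot\beta(u)$. By (b) we have $j\leadsto h(u)$, which proves (c).

If $u$ was clean, then the return word of $u\cdot\tau$ is among those tried, so the choice in Step 3 is possible. The new record satisfies Invariant 2. It satisfies (b) because every index reaches $i$, and (c) holds because $h(u)=h(v)$. The only pebble dropped lands on a clean vertex, so Invariant 1 is unaffected. ∎

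**The algorithm.** The robot proceeds in four stages.

1. It calls **home** and then **identify**.
2. While there is an unchecked pair $(v,\sigma)$ with $v$ marked and $h(v)$ reachable from the current index, it calls **check**$(v,\sigma)$.
3. For every marked $v$ and every $\sigma$, it runs **excursion**$(h(v),a(v)\sigma)$. It then travels through $R$ to the beacon where this stage began. Let $D$ be the closed walk followed during this stage.
4. It makes one lap of $D$, running **identify** at every position that holds a beacon. Then, while some position of $D$ is unidentified, it tags that position with the color missing there. It outputs the resulting map.

We first prove correctness. Stage 2 makes at most $nd+n$ calls, since there are at most $nd$ pairs and $n$ beacons. When it ends, let $S$ be the set of marked vertices $v$ for which $h(v)$ is reachable from the current index. This set contains the current beacon. All pairs $(v,\sigma)$ with $v\in S$ are checked, so by (c) the set $S$ is closed under outgoing edges. Hence $S=V$.

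Thus every vertex is marked and every index is reachable from the current one. Together with (a), this makes $R$ strongly connected. So Stage 3 can be carried out, it drops no pebbles, and $D$ contains every edge of $G$.

The first lap of Stage 4 finds the occurrences of each beacon while Invariant 1 still holds. Every other vertex holds exactly one pebble and can therefore be tagged. By Section 3.1, the robot obtains a map of $G$ and its own position in it.

We now count moves. Since $|\Omega|<n$, we have $s\le n$ and $q\le n^2d$, and each $Q_i$ has length less than $2n$. Hence $|W|=O(n^6d^2\log(n+1))$. Let
$$\Delta=O(\hat n\,n^6d^2\log(n+1))$$
be an upper bound on $N|W|$ throughout the run.

- Access words have length less than $2n$. Return words made by **build** have length less than $n$. Each of the at most $n$ return words made by **check** exceeds an earlier one by at most $\Delta$ letters. So all return words have length $O(n\Delta)$.
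- The sequence $U(k,k)$ has $O(n^3\log(n+1))$ entries. So **home** makes $O(n^4\Delta\log(n+1))$ moves, including a possible call to **build**.
- The same bound holds for the word on each arc of $R$, because that word does not include the initial travel to $b_i$. An excursion therefore makes $O(n^5\Delta\log(n+1))$ moves.
- Stage 2 performs $O(n^2d)$ excursions. Stage 3 performs $nd$ excursions and one trip through $R$. Stage 4 makes $O(n|D|)$ moves.

The total is $O(n^7d\,\Delta\log(n+1))=O(\hat n\,n^{13}d^3\log^2(n+1))$. We have proved the following theorem.

**Theorem 1** *Given an upper bound $\hat n\ge n$, a deterministic robot with two write-once bits per vertex learns any strongly connected graph with $n$ vertices and outdegree $d$ in $O(\hat n\,n^{14}d^3)$ moves.*

### 3.6 Extensions to Unknown Size and Identical Pebbles

The algorithm uses $N$ only to decide when a drift should call **build**. The justification in Section 3.4 needs only that $N$ bound the number of vertices visited up to that moment. The proof of Lemma 3 does not require $N$ to be constant.

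A robot with a third color, gray, can maintain such a number itself. It drops a gray pebble whenever it stands on a vertex without one, and it lets $N$ be the number of gray pebbles dropped. For all other purposes it ignores gray pebbles. Since $N\le n$, every drift completes at most $n$ repetitions of $W$, and the count above holds with $n$ in place of $\hat n$.

**Theorem 2** *With no knowledge of $n$, a deterministic robot with three write-once bits per vertex learns any strongly connected graph with $n$ vertices and outdegree $d$ in $O(n^{15}d^3)$ moves.*

Colors are unnecessary if the robot can count the pebbles at a vertex. Represent clean vertices, flags, plain vertices and beacons by piles of height $0,1,2,3$, respectively. Every change made by the algorithm increases the height. To simulate the gray pebbles, add one to the height of every visited vertex.

**Corollary 5** *Suppose the pebbles are identical and the robot sees how many lie at its current vertex. Then the bound of Theorem 1 is achieved, given $\hat n$, with at most three pebbles per vertex. The bound of Theorem 2 is achieved with at most four.*

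## 4 Exploring and Learning with One Pebble per Vertex

In this section the pebbles come in $c$ colors, but a marked vertex can never receive a second pebble. The case $c=1$ is that of one write-once bit per vertex. With $c=n$ the robot can name every vertex on its first visit and learn $G$ by always walking to the nearest untraversed edge. We show that learning needs a constant fraction of this many colors, although traversal needs only three.

**Theorem 3** *Given $\hat n\ge n$ and $0<\varepsilon<1$, a randomized robot with three colors and at most one pebble per vertex can halt within $\mathrm{poly}(\hat n,d,1/\varepsilon)$ moves so that, with probability at least $1-\varepsilon$, it has traversed every edge and outputs $n$.*

**Theorem 4** *Consider a robot that knows $n$, has $c\ge1$ colors, and may place at most one pebble on each vertex.*

*(i) Let $n\ge36c$ and $L=\lfloor\sqrt{n/c}\,/6\rfloor$. Even if the robot is randomized, there is a strongly connected $n$-vertex graph of outdegree at most $n$ that it learns within $n^{L/2}/8$ moves with probability at most $3/8$.*

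*(ii) Let $n\ge c+6$ and $L=\lfloor (n-1)/(c+5)\rfloor$. If the robot is deterministic, there is a strongly connected $n$-vertex graph of outdegree $c+2$ that it does not learn in fewer than $2^{L-1}$ moves.*

By (i) and Markov's inequality, a robot that learns every graph with probability greater than $1/2$ in expected $\mathrm{poly}(n,d)$ moves must have $c=\Omega(n)$. In particular, the two bits of Theorem 1 cannot be reduced to one.

**Proof (of Theorem 3):** Run only Stages 1 and 2 of the algorithm. When they end, there is exactly one record per vertex, and every edge has been traversed while being checked. In these stages only beacons receive two pebbles. We represent a beacon instead by one red pebble. The robot must then choose the site of the beacon before marking it, and it does so at random.

Keep the list $Q_1,\dots,Q_q$. Take the sequence of Lemma 1 with $s=\hat n$ and $M=\lceil M_0(\hat n,q)\,\hat n/\varepsilon\rceil$, and let $W=Q_{i_1}\cdots Q_{i_M}$. When **build** is called at a vertex $p_0$, put $p_a=p_0\cdot Q_{i_1}\cdots Q_{i_a}$. The robot picks $a$ uniformly from $\{0,\dots,M-1\}$, walks to $x=p_a$, and drops a red pebble. By Lemma 1, $x$ is full with probability at least $1-\varepsilon/\hat n$.

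The robot continues along $WWW\cdots$ until it sees the red pebble at the same offset within $W$. The sequence of pairs (vertex, offset) is purely periodic from $p_0$. So the resulting closed walk $C$, read cyclically, contains the whole repetition of $W$ that began at $p_0$. The robot can now see whether $x$ is full, and it gives up if not.

If $x$ is full, then the walk along $t\sigma$ from $x$ appears in $C$ for every $t\in T$ and $\sigma\in\Sigma$. The robot tags the clean vertices of $A=\{x\cdot t:t\in T\}$ with white. There are two cases.

- If no clean vertex remains on $C$, then $H$ has vertex set $A$ and is complete. The robot has traversed and mapped $G$, and it halts.
- Otherwise it tags one clean vertex $z$ with black, tags the other clean vertices with white, and performs Steps 5 and 6 of **build**. The invariants are restored exactly as in Lemma 2.

Each call marks a new vertex, so there are at most $n$ calls, and the robot gives up with probability at most $\varepsilon$. The rest of the analysis is unchanged, except that now $|W|=\mathrm{poly}(\hat n,d,1/\varepsilon)$. ∎

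**Proof (of Theorem 4):** Call two vertices *twins* if, for each label, their edges with that label lead to the same vertex. Once twins hold pebbles of the same color, no later observation separates them. We hide a combination lock among layers of twins, so that the robot is unlikely to notice the lock before giving some twins the same color. Behind the lock we put edges that lead to those twins.

*The graphs.* Fix $L\ge1$ and $d\ge3$ with $1+L(d+3)\le n$. The graph $G_0$ has a root $o$ and vertices $(i,a)$ for $i\in[L]$ and $a\in[d]$. Its edges are
$$o\cdot\sigma=(1,\sigma),\qquad (i,a)\cdot\sigma=(i+1,\sigma)\quad(i<L),\qquad (L,a)\cdot\sigma=o .$$
The vertices $(i,1),\dots,(i,d)$ form *layer $i$*, and they are twins. The robot starts at $o$.

Let $\alpha\in[d]^L$, and let $\pi=(\pi_1,\dots,\pi_L)$ be a tuple of permutations of $[d]$. We obtain $G_{\alpha,\pi}$ from $G_0$ by adding vertices $u_i,f_i,g_i$ for $i\in[L]$, with the following edges.

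- The edge labeled $\alpha_1$ out of $o$ is redirected to $u_1$. For $i<L$, we have $u_i\cdot\alpha_{i+1}=u_{i+1}$, and $u_i\cdot\sigma=(i+1,\sigma)$ for $\sigma\ne\alpha_{i+1}$.
- All edges out of $u_L$ lead to $f_1$.
- We have $f_i\cdot1=g_i$, and $f_i\cdot\sigma=f_{i+1}$ for $\sigma\neq1$, where $f_{L+1}$ means $o$.
- We have $g_i\cdot\sigma=(i,\pi_i(\sigma))$.

To obtain exactly $n$ vertices, insert between $u_L$ and $f_1$ a chain of extra vertices, along which every label advances one step. Every vertex can reach $o$ and is reachable from $o$.

For fixed $\alpha$, different tuples $\pi$ give nonisomorphic graphs. Indeed, $o$ has indegree at least $d^2$, while every other vertex has indegree at most $d+2<d^2$. So an isomorphism fixes $o$. Every vertex except $(1,\alpha_1)$ is reached from $o$ by a walk that uses no edge out of any $g_i$. The isomorphism fixes all these vertices, and so it is the identity.

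*The run on $G_0$.* Fix a deterministic robot, a move limit $B$, and an integer $\kappa\ge1$ with $2^\kappa\le(d!)^L$. Divide the marked vertices of the layers into *classes* according to layer and color. Define the *excess* as the sum of $|K|-1$ over all nonempty classes $K$. Each drop raises the excess by at most one.

Run the robot on $G_0$ until it halts, or is about to make move $B+1$, or the excess reaches $\kappa$. Call this moment the *cutoff*. Let $X_i$ be the set of $a$ for which $(i,a)$ is then marked. Each layer has at most $c$ classes, so
$$\sum_{i=1}^L\max\{|X_i|-c,\,0\}\le\kappa. \tag{1}$$
Call $\alpha$ *hidden* if $\alpha_i\notin X_i$ for every $i$, and the robot has not followed the whole word $\alpha$ from $o$ by the cutoff. The second condition excludes at most $B$ words.

**Claim:** *If $\alpha$ is hidden, the robot learns $G_{\alpha,\pi}$ within $B$ moves for at most a $2^{-\kappa}$ fraction of the tuples $\pi$.*

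**Proof of claim:** Until the cutoff, the runs on $G_0$ and $G_{\alpha,\pi}$ make the same observations and mark the same vertices. This follows by induction on time. The two robots stand at the same vertex, except when the word followed since the last visit to $o$ is a prefix $\alpha_1\cdots\alpha_i$ with $i\ge 1$. In that case $i<L$, and they stand at $(i,\alpha_i)$ and $u_i$. Both vertices are clean, and no pebble is dropped, because $\alpha_i\notin X_i$.

If the robot halts at the cutoff, its output is the same for every $\pi$, and it is correct for at most one of the $(d!)^L$ tuples. If it is about to exceed $B$ moves, it fails for all of them.

Otherwise the excess is $\kappa$. Let $\Gamma$ be the group of tuples $\gamma=(\gamma_1,\dots,\gamma_L)$ of permutations of $[d]$ that map each class to itself and fix every layer vertex that is clean at the cutoff. Then
$$|\Gamma|=\prod_K|K|!\ \ge\ \prod_K2^{|K|-1}=2^\kappa .$$
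For $\gamma\in\Gamma$, write $\gamma\pi=(\gamma_1\circ\pi_1,\dots,\gamma_L\circ\pi_L)$, and compare the runs on $G_{\alpha,\pi}$ and $G_{\alpha,\gamma\pi}$ after the cutoff.

The two robots can be separated only on leaving some $g_i$. They then stand at twins in the same class. They see the same color, cannot drop a pebble, and are together again after one move. So the two runs keep the same marks, make the same observations, and produce the same output.

The group $\Gamma$ acts freely on the tuples $\pi$, and the common output is correct for at most one tuple in each orbit. This proves the claim.

*Part (i).* Take $\kappa=3$, $d=8L(c+3)$ and $B=\lfloor d^L/8\rfloor$. Then
$$1+L(d+3)\le36cL^2\le n,$$
so the graphs exist and $d\le n$. Also $L\ge\sqrt{n/c}\,/12$, which gives $d\ge\frac23(c+3)\sqrt{n/c}\ge\sqrt n$. Hence $B\ge\lfloor n^{L/2}/8\rfloor$.

Fix the robot's coins, and choose $\alpha$ and $\pi$ independently and uniformly. By (1), each $|X_i|\le c+3$. So $\alpha$ fails to be hidden with probability at most
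$$\frac{L(c+3)}{d}+\frac{B}{d^L}\le\frac14 .$$
By the claim, the robot succeeds within $B$ moves with probability at most $1/4+1/8=3/8$. Averaging over the coins, we find one graph $G_{\alpha,\pi}$ on which the success probability is at most $3/8$.

*Part (ii).* Take $\kappa=1$, $d=c+2$ and $B=2^{L-1}-1$. By (1), at most one set $X_i$ has $c+1$ elements, and the others have at most $c$. So at least $2^{L-1}$ words $\alpha$ satisfy $\alpha_i\notin X_i$ for every $i$, and at least one of them is hidden. By the claim, the robot fails on $G_{\alpha,\pi}$ for some $\pi$. ∎

## 5 Conclusions and Future Work

A robot can map a strongly connected directed graph in polynomially many moves without ever retrieving a pebble, and with only constant room at each vertex. Given a bound on the size of the graph, two write-once bits per vertex are necessary and sufficient. What matters is the chance to mark a vertex a second time. Without it, three colors suffice for randomized traversal, but mapping graphs of unrestricted outdegree takes linearly many.

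**Future research.** Two constants remain undetermined. When no size bound is given, the number of write-once bits needed is two or three. When a bound is given and the pebbles are identical, the pile height needed is also two or three.

Our randomized lower bound uses large outdegree, and we do not know whether one bit per vertex suffices for a randomized robot on graphs of constant outdegree. A deterministic polynomial-time construction of the sequences in Lemma 1 would make the computation in Theorems 1 and 2 polynomial, in addition to the number of moves. Finally, we have made no attempt to reduce the exponents in these theorems.
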